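# Newton's Method for Convex Best Interpolation: Cycling, and a Safeguard with a Data-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex best interpolant to a set of data is usually computed by applying Newton's method to a dual program, and a few steps are usually enough. We determine what can be guaranteed far from the solution. With unit steps and the natural spline as starting point, the method fails to converge on a nonempty open set of strictly convex data, although the dual program is well-posed and every Newton matrix is positive definite. This holds both in the Sobolev space $W^{2,2}$ and for cubic $C^1$ splines. For the Sobolev problem with strictly convex data we then prove two positive results. First, the Armijo Newton method converges, without any modification, from every point at which its first step is defined. Second, safeguarding Newton's method by subproblems with at most 17 unknowns halves the dual error at every iteration, whatever the knots and the data, and preserves local quadratic convergence. An inexact version computes the optimal second derivative to relative $L_2$-accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ real operations, including root extractions, with an absolute constant.

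**Key Words.** Convex best interpolation, splines, Newton method, cycling, global convergence, block relaxation.

**AMS Subject Classification.** 41A29, 65D15, 49J52, 90C25

## 1 Introduction

Let $(x_i,y_i)\in\Re^2$, $i=0,\ldots,n$, be data with $a=x_0<\cdots<x_n=b$. Put $I_i:=[x_{i-1},x_i]$, $h_i:=x_i-x_{i-1}$ and $\tau_i:=(y_i-y_{i-1})/h_i$. We assume that the data are strictly convex:

$$d_i:=6(\tau_{i+1}-\tau_i)>0,\qquad i=1,\ldots,n-1. \tag{1}$$

The convex best interpolant $s^*$ solves

$$\min\ \|s''\|_2\quad\text{s.t.}\quad s(x_i)=y_i\ \ (i=0,\ldots,n),\quad s\text{ convex},\quad s\in W^{2,2}[a,b]. \tag{2}$$

We call (2) the *Sobolev problem*. The *cubic problem* is obtained when $W^{2,2}[a,b]$ is replaced by the cubic $C^1$ splines with knots $x_i$.

Let $\varphi_i$ be the hat function with $\varphi_i(x_j)=\delta_{ij}$. We identify $u\in\Re^{n-1}$ with the function $\sum u_i\varphi_i$, set $u_0=u_n=0$, and write $u_+$ for the positive part of this function. It is known [8, 10] that $(s^*)''=u^*_+$, where $u^*$ solves the dual program

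$$\min_{u\in\Re^{n-1}}\ \Phi(u):=3\int_a^b u_+^2-d^Tu. \tag{3}$$

We have $\nabla\Phi(u)=F(u)-d$ and $F(u)=V(u)u$, where

$$F_i(u):=6\int_a^b u_+\varphi_i,\qquad V_{ij}(u):=6\int_{\{u>0\}}\varphi_i\varphi_j .$$

Newton's method for $F(u)=d$ therefore reads

$$u^{k+1}=N(u^k),\qquad N(u):=V(u)^{-1}d. \tag{4}$$

Let $T:=V(1,\ldots,1)$. The vector $T^{-1}d$ is the second derivative of the natural cubic spline interpolant, and we call it the *natural start*.

Method (4) is due to Irvine, Marin and Smith [9]. They proved global convergence of the Jacobi and Gauss–Seidel methods, and observed consistent quadratic convergence of (4). The local behavior of (4) was analyzed by Andersson and Elfving [1] and settled by Dontchev, Qi and Qi [6, 7], who also gave globally convergent variants with a line search. Qi and Yang [13] reported strong numerical evidence for the global convergence of the Armijo Newton method. They proved it for a modified method, which moves to a nearby point whenever the Newton matrix is nearly singular.

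The cubic problem has a similar dual program, derived by Burmeister, Heß and Schmidt [5]. Finite termination of Newton's method for it was studied by Qi and Qi [12]. Our starting point is the paper of Qi and Yang [14], which gives conditions for the regularity and well-posedness of that program in order to explain why Newton's method succeeds in practice.

To our knowledge, two questions have remained open. Does Newton's method itself converge from the natural start? And can the problem be solved in a number of iterations that depends neither on $n$ nor on the knots and the data?

In this paper we answer the first question in the negative for both problems, see Thm. 3.1 and Prop. 3.2. The failure occurs on open sets of data, in the presence of well-posedness and of regularity at every iterate. Cycles of Newton's method are known for general piecewise linear systems [2, 4], where the matrix can be chosen freely. Here the matrices are tridiagonal, are dictated by the knots, and act on a positive right-hand side.

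We answer the second question in the affirmative for the Sobolev problem. In Sec. 4 we show that the Armijo Newton method needs no modification (Prop. 4.1), but that no choice of step lengths in $[0,1]$ gives a data-independent rate (Example 4.2). In Sec. 5 we obtain such a rate from a local safeguard (Thm. 5.3) and derive an operation count (Prop. 5.4). The safeguard is an overlapping block relaxation. General rate estimates for methods of this kind, such as those of Tai and Xu [15], involve convexity and smoothness constants, which for (3) degenerate with the data. We replace them by an inequality with an absolute constant, Lem. 5.1.

## 2 Elementary results

In this section we describe the matrices $V(u)$ and collect some basic facts about (3). No novelty is claimed for these facts.

The set where $u>0$ in $I_i$ is either empty or an interval adjacent to one end of $I_i$, which we call the *near end*. Let $\theta_i=\theta_i(u)$ be its length divided by $h_i$. With the near end listed first, the contribution of $I_i$ to $V(u)$ is

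$$h_i\begin{pmatrix}A(\theta_i)&B(\theta_i)\\ B(\theta_i)&C(\theta_i)\end{pmatrix},\qquad
\begin{aligned}A(\theta)&=6\theta-6\theta^2+2\theta^3,\\ B(\theta)&=3\theta^2-2\theta^3,\\ C(\theta)&=2\theta^3.\end{aligned} \tag{5}$$

Rows and columns belonging to $x_0$ and $x_n$ are omitted. Note that $(A,B,C)=(2,1,2)$ at $\theta=1$, and that on $[0,1]$

$$AC-B^2=3\theta^4,\qquad A-2B=6\theta(1-\theta)^2\ge0,\qquad 2C-B\le3. \tag{6}$$

**Lemma 2.1** *Let $E\subseteq[0,1]$ be an interval adjacent to $0$ or to $1$, and let $p,q\in\Re$. Then*

$$\int_E\big(p(1-t)+qt\big)^2dt\ \ge\ \frac14\max\Big\{\int_E p^2(1-t)^2dt,\ \int_E q^2t^2dt\Big\}.$$

**Proof.** Since $B^2\le9\theta^4=3(AC-B^2)$, we have $B^2\le\frac34AC$. Minimizing $Ap^2+2Bpq+Cq^2$ over one variable gives the result. □

**Lemma 2.2** *(i) $F(z)\ge V(u)z$ componentwise for all $u,z\in\Re^{n-1}$.*

*(ii) $\frac18\operatorname{diag}V(u)\preceq V(u)\preceq T$. The matrix $V(u)$ is positive definite if and only if $F(u)>0$. It is uniformly positive definite on every bounded set on which all $F_i$ are bounded away from zero.*

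*(iii) $\Phi$ is coercive and has a unique minimizer $u^*$, and $\Phi(u^*)=-3\|u^*_+\|_2^2$.*

*(iv) $N(u)-u^*=O(\|u-u^*\|^2)$ as $u\to u^*$.*

**Proof.** (i) follows from $z_+\ge z\,1_{\{u>0\}}$ and $\varphi_i\ge0$.

(ii) The lower bound follows by averaging the two inequalities of Lem. 2.1 and summing over the intervals. The upper bound is clear. Both $V_{ii}(u)>0$ and $F_i(u)>0$ mean that $u$ is positive somewhere on the support of $\varphi_i$. The last assertion follows from the Cauchy–Schwarz inequality $F_i(u)^2\le6\|u_+\|_2^2\,V_{ii}(u)$.

(iii) If $u\ne0$, then either $u_+\not\equiv0$ or $d^Tu<0$. So the convex function $\Phi$ tends to $+\infty$ along every ray, and is coercive. Taylor's formula gives

$$\Phi(z+e)-\Phi(z)-\nabla\Phi(z)^Te=\int_0^1(1-r)\,e^TV(z+re)e\,dr. \tag{7}$$

At a minimizer $F=d>0$. By (ii), $\Phi$ is strongly convex nearby, so the minimizer is unique. Finally, $d^Tu^*=F(u^*)^Tu^*=6\|u^*_+\|_2^2$.

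(iv) This is the local result of [7]. We have $N(u)-u^*=V(u)^{-1}(V(u^*)-V(u))u^*$. Let $\delta:=\|u-u^*\|_\infty$. The sets $\{u>0\}$ and $\{u^*>0\}$ differ only where $|u^*|\le\delta$. In an interval $I_i$ on which $u^*\not\equiv0$, such points form a set of measure $O(\delta)$. The other intervals contribute nothing. Hence $(V(u^*)-V(u))u^*=O(\delta^2)$. □

Thus (3) is well-posed for all data satisfying (1).

## 3 Cycling

We begin with the main result of this section.

**Theorem 3.1** *For $n=7$ there is a nonempty open set of strictly convex data for which the iteration (4), from the natural start, has positive definite matrices $V(u^k)$ for all $k$ and does not converge. For each such data set, $N$ also has a nonconstant periodic orbit.*

The mechanism is as follows. During a long quiet phase, $\theta_2$ and $\theta_4$ shrink by the factor $2/3$ at each step. The shrinking of $\theta_2$ eventually makes $u_3$ negative. Since $\theta_4$ is by then very small, $u_4$ jumps to a very large positive value. This activates $I_5$, which reverses the sign of $u_2$ two steps later and returns $\theta_2$ to its original size.

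**Proof.** We describe the data by $(h,d)$. Let $\nu$ be a large integer, put $\varepsilon:=(2/3)^\nu$, and take

$$h=\big(1,\ \tfrac12\varepsilon^{-3},\ 1,\ \varepsilon,\ 50\varepsilon^2,\ 1,\ 1\big),\qquad
d=\big(0,\ 3,\ 1,\ 0,\ \varepsilon^{-4}-2\varepsilon^{-2},\ 4\varepsilon^{-4}-\varepsilon^{-2}\big). \tag{8}$$

The two zeros will be made positive at the end of the proof.

Every iterate below satisfies $u_5<0<u_6$, and its *pattern* is the list of signs of $u_1,\ldots,u_4$. Only the patterns $(-++-)$, $(-+-+)$ and $(+-+-)$ will occur. For each of them $F(u)>0$, so $V(u)$ is positive definite. For the first pattern, $V(u)$ depends only on $(\theta_2,\theta_4,\theta_6)$. Let $Q$ be the box of triples given by

$$\theta_2=\tfrac49\rho,\quad 0.9\le\rho\le1.1,\qquad \tfrac14\le\theta_4\le\tfrac34,\qquad \tfrac12\varepsilon^2\le1-\theta_6\le2\varepsilon^2 .$$

All estimates are uniform over $Q$ as $\nu\to\infty$. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants. We write $u$ for the current iterate, $z$ for the solution of $V(u)z=d$, and $A_i,B_i,C_i$ for the values of (5) at $\theta_i=\theta_i(u)$.

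*Step 1. Elimination of the outer unknowns.* If $u_1<0<u_2$, row 1 reads $C_2z_1+B_2z_2=0$. By (6),

$$z_1=-\Big(\frac3{2\theta_2}-1\Big)z_2,\quad\text{and $I_2$ contributes $\kappa z_2$ to row 2,}\quad \kappa=\tfrac34\varepsilon^{-3}\theta_2 . \tag{9}$$

If moreover $z_2>0$, then $\theta_2(z)=\frac23\theta_2$. In the same way, if $u_4<0<u_3$, then

$$z_4=-\Big(\frac3{2\theta_4}-1\Big)z_3,\quad\text{and $I_4$ contributes $\kappa' z_3$ to row 3,}\quad \kappa'=\tfrac32\varepsilon\theta_4 , \tag{10}$$

and $z_3>0$ implies $\theta_4(z)=\frac23\theta_4$. If $\theta_1=1$ and $\theta_2=1-O(\varepsilon^3)$, then (9) is replaced by

$$z_1=-\big(\tfrac12+O(\varepsilon^3)\big)z_2,\qquad \kappa\asymp\varepsilon^{-3}. \tag{11}$$

Next suppose that $\mu:=1-\theta_6=O(\varepsilon^2)$. We have $A_6=2-2\mu^3$, $B_6=1-3\mu^2+2\mu^3$ and $C_6=2(1-\mu)^3$. Put $z_5=-\varepsilon^{-2}+\xi$ and $z_6=\varepsilon^{-4}+\zeta$. Rows 5 and 6 become

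$$(C_6+50\varepsilon^2C_5)\xi+B_6\zeta=O(1)-50\varepsilon^2B_5z_4,\qquad B_6\xi+(A_6+2)\zeta=O(\varepsilon^2).$$

So $\xi$ and $\zeta$ have the form $O(1)+O(\varepsilon^2)B_5z_4$, and $I_5$ contributes to row 4 the term

$$50\varepsilon^2(A_5z_4+B_5z_5)=O(\varepsilon^2)z_4-\lambda,\qquad \lambda=50B_5\big(1+O(\varepsilon^2)\big). \tag{12}$$

At every step below, either $B_5=0$ or $z_4=O(\varepsilon^{-1})$. It follows inductively that every new iterate satisfies

$$z_5=-\varepsilon^{-2}+O(1),\qquad z_6=\varepsilon^{-4}+O(1),\qquad 1-\theta_6(z)=\varepsilon^2\big(1+O(\varepsilon^2)\big). \tag{13}$$

For the pattern $(-++-)$, the remaining rows are $(2+\kappa)z_2+z_3=3$ and $z_2+(2+\kappa')z_3=1$. Thus

$$z_2=\frac{5+3\kappa'}{(2+\kappa)(2+\kappa')-1},\qquad z_3=\frac{\kappa-1}{(2+\kappa)(2+\kappa')-1}. \tag{14}$$

If $\kappa>1$, the pattern is kept and $\theta_2,\theta_4$ are multiplied by $2/3$. We call this a *quiet step*.

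For the pattern $(-+-+)$, the remaining rows are

$$\begin{aligned}(A_3+\kappa)z_2+B_3z_3&=3,\\ B_3z_2+C_3z_3+\varepsilon(C_4z_3+B_4z_4)&=1,\\ \varepsilon\big(B_4z_3+(A_4+O(\varepsilon))z_4\big)&=\lambda .\end{aligned} \tag{15}$$

We put $D:=(A_3+\kappa)C_3-B_3^2$ and note that $D\ge3\theta_3^4$.

*Step 2. Return to $Q$.* Start with the pattern $(-++-)$ and a triple in $Q$. After $j$ quiet steps, $\kappa=\frac34\rho\,(3/2)^{3\nu-2-j}$. Since $\frac98\rho>1$, the first $3\nu-2$ steps are quiet. They lead to

$$\theta_2=\rho\varepsilon^3,\qquad\theta_4\asymp\varepsilon^3,\qquad\kappa=\tfrac34\rho\le0.825 .$$

We follow five more steps.

(a) By (14), $z_2\asymp1$ and $-z_3\asymp1$. By (10), $z_4\asymp\varepsilon^{-3}$. The new iterate has the pattern $(-+-+)$, with

$$\kappa=\rho/2,\qquad\theta_3\asymp1,\qquad\theta_4=1-O(\varepsilon^3),\qquad\theta_5=1-O(\varepsilon).$$

(b) Now $\lambda=50+O(\varepsilon)$. In the unknowns $(z_2,z_3,\varepsilon z_4)$, system (15) is an $O(\varepsilon)$ perturbation of a block triangular system with bounded inverse. Hence $\varepsilon z_4=25+O(\varepsilon)$ and

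$$Dz_2=3C_3+24B_3+O(\varepsilon),\qquad -Dz_3=3B_3+24(A_3+\kappa)+O(\varepsilon).$$

By (6) and $\kappa\ge0.45$,

$$D(-z_3-2z_2)=24(A_3-2B_3)+24\kappa-3(2C_3-B_3)+O(\varepsilon)\ge1.8+O(\varepsilon)>0 .$$

The new iterate again has the pattern $(-+-+)$, with

$$\kappa=\rho/3,\qquad\theta_3\asymp1,\qquad\theta_3<\tfrac13,\qquad\theta_4=1-O(\varepsilon),\qquad\theta_5=O(\varepsilon).$$

(c) Now $\lambda=O(\varepsilon^2)$. We divide the last row of (15) by $\varepsilon$ and argue as before, in the unknowns $(z_2,z_3,z_4)$. This gives $z_4=-\frac12z_3+O(\varepsilon)$ and

$$\begin{aligned}Dz_2&=3C_3-B_3+O(\varepsilon)=\theta_3^2(8\theta_3-3)+O(\varepsilon),\\ Dz_3&=A_3+\kappa-3B_3+O(\varepsilon)=\kappa+\theta_3(6-15\theta_3+8\theta_3^2)+O(\varepsilon).\end{aligned}$$

Since $\theta_3<1/3$, we get $-z_2\asymp1$ and $z_3\asymp1$. By (9), $z_1\asymp\varepsilon^{-3}$. The new iterate has the pattern $(+-+-)$, with $\theta_2=1-O(\varepsilon^3)$ and $\theta_4=\frac23+O(\varepsilon)$.

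(d) Now (10) and (11) apply. The remaining rows are

$$(C_3+\kappa)z_2+B_3z_3=3,\qquad B_3z_2+(A_3+\kappa')z_3=1 .$$

So $z_2$ and $z_3$ are positive multiples of $3(A_3+\kappa')-B_3>0$ and $C_3+\kappa-3B_3>0$. The new pattern is $(-++-)$, with $\theta_2=\frac23+O(\varepsilon^3)$ and $\theta_4=\frac49+O(\varepsilon)$.

(e) The next step is quiet, and gives $\theta_2=\frac49+O(\varepsilon^3)$ and $\theta_4=\frac8{27}+O(\varepsilon)$.

Together with (13), this shows that $3\nu+3$ Newton steps map $Q$ into its interior.

*Step 3. The natural start.* The system $Tz=d$ is described by (11), (12) and (15) with all $\theta_i=1$. Solving (15) in the unknowns $(\kappa z_2,z_3,\varepsilon z_4)$, we find

$$(\kappa z_2,\ z_3,\ \varepsilon z_4)=(15,-12,25)+O(\varepsilon).$$

So $u^0$ has the pattern $(-+-+)$, with

$$\theta_2=\tfrac23+O(\varepsilon^3),\qquad\theta_3\asymp\varepsilon^3,\qquad\theta_4=1-O(\varepsilon),\qquad\theta_5=O(\varepsilon).$$

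In the next step, (15) holds with $\kappa\asymp\varepsilon^{-3}$, with $B_3,C_3=O(\varepsilon^6)$, and with $\lambda=O(\varepsilon^2)$. Its first and last rows give

$$z_2=\frac{3-B_3z_3}{A_3+\kappa},\qquad z_4=-\big(\tfrac12+O(\varepsilon)\big)z_3+O(\varepsilon).$$

The middle row then gives $\varepsilon z_3=\frac23+O(\varepsilon)$, and so $z_2>0$. Thus $u^1$ has the pattern $(-++-)$, with $\theta_2=\frac49+O(\varepsilon^3)$ and $\theta_4=\frac23+O(\varepsilon)$. Its triple lies in the interior of $Q$.

*Step 4. Perturbation.* Fix a sufficiently large $\nu$. Steps 2 and 3 involve finitely many iterates, all with nonzero components and nonsingular matrices. These iterates depend continuously on $(h,d)$ and on the initial triple. Since $Q$ is compact, the sign patterns and both inclusions in the interior of $Q$ persist on an open neighborhood of (8). Its intersection with $\{d>0\}$ is open and nonempty.

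For data in this intersection, the iterates from the natural start return to $Q$ every $3\nu+3$ steps. By compactness there is $c>0$ such that, in every round, $u_2\ge c$ after (a) and $u_2\le-c$ after (c). So the iterates do not converge. By Brouwer's theorem the return map has a fixed point in $Q$, which yields a nonconstant periodic orbit. □

We now turn to the cubic problem. With the substitution $p=-2u$, the optimality condition of its dual program [14, (8)–(9)] becomes

$$h_i\big(\psi(u_i)+u_{i-1}\big)_++h_{i+1}\big(\psi(u_i)+u_{i+1}\big)_+=d_i,\qquad\psi(t):=\max\{2t,\ t/2\}, \tag{16}$$

for $i=1,\ldots,n-1$. An inner interval $I_i$ with $(u_{i-1},u_i)=(\alpha,\beta)$ contributes to the Jacobian $h_i$ times the following matrix.

| State | Condition | Matrix |
|---|---|---|
| P | $\alpha>0,\ \beta>0$ | $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ |
| L | $\beta<0<2\alpha+\beta$ | $\begin{pmatrix}2&1\\1&1/2\end{pmatrix}$ |
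| R | $\alpha<0<\alpha+2\beta$ | $\begin{pmatrix}1/2&1\\1&2\end{pmatrix}$ |
| Z | $2\alpha+\beta<0,\ \alpha+2\beta<0$ | $0$ |

An end interval has state P or Z according as the value at its inner knot is positive or negative. The left side of (16) is positively homogeneous. So Newton's method again has the form (4), with this Jacobian in place of $V(u)$.

**Proposition 3.2** *For $n=8$ there is a nonempty open set of strictly convex data for which the dual program of the cubic problem is well-posed and Newton's method, from the natural start, enters a cycle of length four. The Jacobian exists and is positive definite at the solution and at every iterate.*

**Proof.** For large $H$ take

$$h=(H,H,H,H,1,1,1,1),\qquad d=(1260,30,56,29,132,76,4).$$

In the following table, $u^0$ solves the linear system with all states P, and $u^{k+1}$ solves the system with the states of $u^k$. The vector $\bar u$ solves the system with its own states.

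| | $(u_1,u_2,u_3,u_4)$ | $(u_5,u_6,u_7)$ | States of $I_1,\ldots,I_8$ |
|---|---|---|---|
| $u^0$ | $(32663,-8432,3975,-2036)/(97H)$ | $(30,12,-2)$ | P L Z L R P L Z |
| $u^1$ | $(600/H,\,-1140/H,\,63+28/H,\,-126)$ | $(64,2,4)$ | P L R L R P P P |
| $u^2$ | $(629,-1256,657,-1316)/H$ | $(30,12,-2)$ | P L R Z R P L Z |
| $u^3$ | $(628/H,\,-1252/H,\,654/H,\,14/3)$ | $(80,62,-100)/3$ | P L R P P P L Z |
| $u^4$ | $(477,-648,201,-100)/H$ | $(28,20,-32)$ | P L Z L R P L Z |
| $\bar u$ | $(627,-1248,651,-1300)/H$ | $(28,20,-32)$ | P L R L R P L Z |

All the matrices are positive definite. Indeed, a null vector vanishes at both ends of a P interval, and zeros propagate across L and R intervals. In each row of the table this reaches every knot.

The entries for $u^1$ and $u^3$ are exact, as substitution shows. For the other rows, use the unknowns $(Hu_1,\ldots,Hu_4,u_5,u_6,u_7)$. As $H\to\infty$, each system tends to a block triangular system with positive definite diagonal blocks, and the listed numbers solve the limit system. These entries are therefore correct up to relative errors $O(1/H)$.

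The inequalities defining the states hold strictly, so the last column is correct for large $H$. Since $u^4$ and $u^0$ have the same states, $u^5=u^1$ exactly. The point $\bar u$ solves (16) and has a positive definite Jacobian. Hence the convex dual objective has a unique minimizer and bounded level sets, and the program is well-posed. For fixed $H$, all the strict inequalities persist under small changes of the data. □

## 4 Global convergence

From now on we consider only the Sobolev problem, under assumption (1). Fix $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. The Armijo Newton method is

$$u^{k+1}=u^k+t_kw^k,\qquad w^k:=N(u^k)-u^k, \tag{17}$$

where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with

$$\Phi(u^k+tw^k)\le\Phi(u^k)+\sigma t\nabla\Phi(u^k)^Tw^k .$$

The difficulty identified in [13] is that $V(u^k)$ might become singular or nearly so. We rule this out by using the convexity of each $F_i$, a device familiar from the monotone theory of Newton's method [11, Sec. 13.3].

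**Proposition 4.1** *Suppose that $V(u^0)$ is nonsingular, as it is at the natural start. Then the matrices $V(u^k)$ of the Armijo Newton method are uniformly positive definite and $u^k\to u^*$. Moreover, $t_k=1$ for all large $k$, so the convergence is quadratic.*

**Proof.** At the natural start, $F(u^0)\ge Tu^0=d>0$ by Lem. 2.2(i). In general $F(u^0)>0$ by Lem. 2.2(ii). Part (i) of that lemma also gives

$$F(u^{k+1})\ge V(u^k)u^{k+1}=(1-t_k)F(u^k)+t_kd .$$

By induction, every step is defined and $F_i(u^k)\ge\min\{F_i(u^0),d_i\}>0$. The iterates lie in a bounded level set of $\Phi$. Hence $V(u^k)\succeq\gamma I$ for some $\gamma>0$, and

$$-\nabla\Phi(u^k)^Tw^k=(w^k)^TV(u^k)w^k\ge\max\big\{\gamma\|w^k\|^2,\ \|\nabla\Phi(u^k)\|^2/\|T\|\big\}. \tag{18}$$

By (7), the Armijo test holds whenever $t\le2(1-\sigma)\gamma/\|T\|$. So $t_k$ is bounded away from zero, $\nabla\Phi(u^k)\to0$, and $u^k\to u^*$.

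Now let $u=u^k$, $z=N(u)$ and $\delta=\|u-u^*\|$. The quadratic $v\mapsto\frac12v^TV(u)v-d^Tv$ has the same value and gradient as $\Phi$ at $u$, and is minimized at $z$. Therefore

$$\Phi(z)\le\Phi(u)+\tfrac12\nabla\Phi(u)^Tw^k+3\int_{\{u\le0<z\}}z^2 .$$

On the set of integration, both $z$ and $u^*$ are $O(\delta)$. In an interval $I_i$ with $u^*\not\equiv0$, this set has measure $O(\delta)$. In the other intervals $z=O(\delta^2)$ by Lem. 2.2(iv). So the integral is $O(\delta^3)$. Since $\|w^k\|=\delta+O(\delta^2)$ and $\sigma<\frac12$, (18) shows that $t=1$ is accepted for large $k$. Lem. 2.2(iv) completes the proof. □

The next example shows that a line search cannot give a rate independent of the data.

**Example 4.2** Let $n=3$, $h=(\eta,1,1)$ and $d=(1,\eta)$ with small $\eta>0$. Fix $K$, and run (17) for $K$ steps from the natural start with arbitrary $t_k\in[0,1]$.

At $\eta=0$ the linear systems still make sense. The start is $(4/7,-1/7)$, and $N$ maps the convex quadrant $\{u_1>0>u_2\}$ into itself, by the computation in (10). By continuity and the compactness of $[0,1]^K$, the iterate $u^K$ stays bounded as $\eta\to0$, uniformly in the step lengths. On the other hand,

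$$\Phi(\alpha,-\alpha^3)\le1-\alpha+\eta(\alpha^2+\alpha^3)\qquad\text{for all }\alpha>0 .$$

So $\|u^*_+\|_2\to\infty$ by Lem. 2.2(iii). The relative error $\|u^K_+-u^*_+\|_2/\|u^*_+\|_2$ therefore tends to $1$.

## 5 A uniform rate

For $c=0,\ldots,17$, let $S_c(u)$ be the minimizer of $\Phi$ over the vectors $z$ with $z_j=u_j$ for all $j\equiv c \pmod{18}$. It exists and is unique by the argument of Lem. 2.2(iii), applied to the free variables. Its computation splits into independent problems with at most 17 unknowns each. The safeguarded Newton method is

$$u^{k+1}:=\text{a point of least $\Phi$ among } N(u^k),\ S_0(u^k),\ldots,S_{17}(u^k), \tag{19}$$

where $N(u^k)$ is omitted if $V(u^k)$ is singular.

To analyze it, fix a reference vector $z$. For $x\in[a,b]$ and $e\in\Re$, put

$$\begin{aligned}g_x(e)&:=3(z(x)+e)_+^2-3z(x)_+^2-6z(x)_+e\\ &\phantom{:}=6e^2\int_0^1(1-r)\,1_{\{z(x)+re>0\}}\,dr .\end{aligned} \tag{20}$$

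This function of $e$ is convex and nonnegative, and it vanishes at $0$. With $t=(x-x_{i-1})/h_i$, let

$$G_i(p,q):=\int_{I_i}g_x\big(p(1-t)+qt\big)\,dx .$$

For every vector $e$ with $\nabla\Phi(z)^Te=0$, we then have

$$\Phi(z+e)-\Phi(z)=\sum_{i=1}^nG_i(e_{i-1},e_i). \tag{21}$$

The following result bounds the cost of removing the error at only one end of an interval.

**Lemma 5.1** *For every reference vector $z$ and every $i$, the function $G=G_i$ has the following properties, together with their mirror images.*

*(i) $G(0,q)\le G(p,q)$ if $pq\ge0$.*

*(ii) $G(0,q)\le4G(p,q)$ if $p\ge0$.*

*(iii) $G(-|p|,-|q|)\le27\,G(p,q)$ for all $p,q$.*

**Proof.** Write $e=p(1-t)+qt$.

(i) At every point, $qt$ lies between $0$ and $e$.

(ii) For $r\in[0,1]$, let $E_r$ and $E_r'$ be the parts of $I_i$ where $z+re>0$ and $z+rqt>0$, respectively. Since $p\ge0$, we have $E_r'\subseteq E_r$. Since $z+re$ is linear on $I_i$, Lem. 2.1 applies to $E_r$. Thus

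$$\int_{E_r}e^2\ge\frac14\int_{E_r}q^2t^2\ge\frac14\int_{E_r'}q^2t^2 .$$

Multiply by $6(1-r)$, integrate over $r$, and use (20).

(iii) For $y\ge0$ put $\gamma_x(y):=g_x(-y)$. This function is convex and nondecreasing. By (20), $\gamma_x(|e|)\le g_x(e)$ and $\gamma_x(3y)\le9\gamma_x(y)$. The first inequality settles the case $pq\ge0$. By symmetry it remains to treat $p>0>q$. Then $|p|(1-t)+|q|t\le|e|+2|q|t$, and

$$\gamma_x(|e|+2|q|t)\le\tfrac13\gamma_x(3|e|)+\tfrac23\gamma_x(3|q|t)\le3g_x(e)+6g_x(qt).$$

Integrate and apply (ii). □

No bound is asserted for $G(0,q)$ when $p<0<q$. The proof of the next lemma is arranged so that this case never arises.

**Lemma 5.2** *For all strictly convex data and all $u\in\Re^{n-1}$,*

$$\max_c\ \big[\Phi(u)-\Phi(S_c(u))\big]\ \ge\ \tfrac12\big[\Phi(u)-\Phi(u^*)\big].$$

**Proof.** Take $z=u^*$ and $e=u-u^*$, and set $e_j=0$ for $j\notin\{1,\ldots,n-1\}$. For each integer $l$, let $\Delta_l$ be the largest decrease of $\Phi$ obtainable by changing only the variables $u_j$ with $l\le j\le l+16$. Windows whose indices $l$ are congruent modulo 18 affect different intervals. Hence

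$$\sum_{c=0}^{17}\big[\Phi(u)-\Phi(S_c(u))\big]=\sum_l\Delta_l . \tag{22}$$

We bound $\Delta_l$ from below by one particular change. At the inner nodes $l+1,\ldots,l+15$, replace $e_j$ by $0$. At the end nodes $l$ and $l+16$, replace $e_j$ by $e_j\wedge0:=\min\{e_j,0\}$. By (21), the resulting decrease is the sum of the decreases of the terms $G_i$.

Fix $i\in\{1,\ldots,n\}$ and let $(p,q)=(e_{i-1},e_i)$. Exactly 18 windows contain an end of $I_i$. In 14 of them both ends are inner nodes, and the term $G_i(p,q)$ drops to zero. In the other four, $(p,q)$ is replaced by

$$(p\wedge0,\ q),\qquad(0,\ q\wedge0),\qquad(p,\ q\wedge0),\qquad(p\wedge0,\ 0).$$

Case 1. $pq\ge0$. By Lem. 5.1(i), none of these four changes increases $G_i$.

Case 2. $p>0>q$. The four new values are $G_i(0,q)$, $G_i(0,q)$, $G_i(p,q)$ and $0$. By Lem. 5.1(ii), their sum is at most $9G_i(p,q)$. The net increase over the four windows is thus at most $5G_i(p,q)$.

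Case 3. $p<0<q$. This is the mirror image of Case 2.

In all cases the total decrease of $G_i$ over the 18 windows is at least $(14-5)G_i(p,q)$. Summing over $i$ gives $\sum_l\Delta_l\ge9[\Phi(u)-\Phi(u^*)]$. The result now follows from (22). □

This leads to the main result of this section.

**Theorem 5.3** *For every $n$, all knots, all strictly convex data and every starting point, the iterates of (19) satisfy*

$$\Phi(u^{k+1})-\Phi(u^*)\le\tfrac12\big[\Phi(u^k)-\Phi(u^*)\big].$$

*In particular, if $u^0=0$, then*

$$\|u^k_+-(s^*)''\|_2\le2^{-k/2}\,\|(s^*)''\|_2\qquad\text{for all }k\ge0 .$$

*Moreover, $u^k\to u^*$ quadratically, with a constant that may depend on the data.*

**Proof.** The first inequality follows from Lem. 5.2. By the first line of (20), $g_x(e)\ge3\big((z(x)+e)_+-z(x)_+\big)^2$. So (21) gives

$$3\|u_+-u^*_+\|_2^2\le\Phi(u)-\Phi(u^*). \tag{23}$$

Since $\Phi(0)-\Phi(u^*)=3\|u^*_+\|_2^2$, the second inequality follows.

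By well-posedness, $u^k\to u^*$. Near $u^*$, the difference $\Phi(u)-\Phi(u^*)$ lies between two positive multiples of $\|u-u^*\|^2$, by (7) and Lem. 2.2(ii). Hence $\Phi(u^{k+1})\le\Phi(N(u^k))$ and Lem. 2.2(iv) give $\|u^{k+1}-u^*\|=O(\|u^k-u^*\|^2)$. □

One may ask whether the dependence on the data has merely been moved into the small subproblems. The next result shows that it has not. By an *operation* we mean an exact arithmetic operation or comparison on real numbers, or the extraction of a root whose order is bounded by an absolute constant.

**Proposition 5.4** *There are an absolute constant $C_0$ and an algorithm with the following property. Given strictly convex data and $\epsilon\in(0,\frac12]$, it uses at most $C_0\,n\log(1/\epsilon)$ operations and returns $u$ with $\|u_+-(s^*)''\|_2\le\epsilon\|(s^*)''\|_2$.*

**Proof.** We first show that a crude approximation of $z:=S_c(u)$ from below is enough. Let $\eta=1/54$, and suppose that

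$$z_j-\eta|z_j-u_j|\le\tilde z_j\le z_j\qquad\text{for all }j. \tag{24}$$

Both $u-z$ and $\tilde z-z$ vanish at the frozen nodes, and $\nabla\Phi(z)$ vanishes at the free ones. So (21) applies to both vectors, with reference vector $z$. The function $g_x$ is nonincreasing on $(-\infty,0]$ and satisfies $g_x(\eta e)\le\eta g_x(e)$. Hence Lem. 5.1(iii) gives

$$\Phi(\tilde z)-\Phi(z)\le27\eta\,\big[\Phi(u)-\Phi(z)\big]=\tfrac12\big[\Phi(u)-\Phi(z)\big].$$

By Lem. 5.2, the best of the 18 points $\tilde z$ multiplies $\Phi(u)-\Phi(u^*)$ by at most $3/4$. By (23), $O(\log(1/\epsilon))$ such iterations from $u=0$ reach the required accuracy.

On an interval $I_i$ with end values $\alpha\ge\beta$, the term $3\int_{I_i}u_+^2$ equals $h_i(\alpha^2+\alpha\beta+\beta^2)$ if $\beta\ge0$. It equals $h_i\alpha^3/(\alpha-\beta)$ if $\alpha>0>\beta$, and $0$ if $\alpha\le0$. So $\Phi$ can be evaluated in $O(n)$ operations. It remains to find each $\tilde z_j$ in $O(1)$ operations.

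The displacement $\delta:=z_j-u_j$ depends only on the list $\omega$ of the values of $h$, $d$ and $u$ in and next to the window containing $j$. By the formulas just given, it is a semialgebraic function of $\omega$. Only finitely many such functions occur, one for each window length and position. By the Tarski–Seidenberg theorem [3], the condition $t\le\delta$ is a fixed Boolean combination of sign conditions on finitely many fixed polynomials $P_m(\omega,t)$. It can thus be tested in $O(1)$ operations. Let $M\ge2$ bound the degrees of these polynomials in $t$.

The truth value of the condition changes at $t=\delta$. So $\delta$ is a root of some $P_m(\omega,t)=\sum_r c_rt^r$ that does not vanish identically in $t$. If $\delta\ne0$, the largest of the numbers $|c_r\delta^r|$ is at most $M$ times the second largest. Hence

$$R/M\le|\delta|\le MR,\qquad R=|c_r/c_{r'}|^{1/(r'-r)},$$

for some $r<r'$ with $c_rc_{r'}\ne0$.

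Form a list consisting of $0$ and the numbers $\pm(1+\eta)^kR/M$. Here $R$ runs over all such candidates and $0\le k\le\lceil2\log M/\log(1+\eta)\rceil$. The length of the list is bounded by an absolute constant. Its largest member $t$ with $t\le\delta$ satisfies $t\ge\delta-\eta|\delta|$. Then $\tilde z_j:=u_j+t$ satisfies (24). □

We close with two remarks on the scope of the results.

(i) The data in Sec. 3 have large mesh ratios. We do not know whether (4) always converges from the natural start when the knots are equally spaced.

(ii) The results of Secs. 4 and 5 are not claimed for the cubic problem. There the matrices of the states L and R have rank one, so the analogue of Lem. 2.1 fails. In the Sobolev problem, as with any dual method, the convex function with second derivative $u^k_+$ meets the interpolation conditions only approximately. Finally, $C_0$ comes from quantifier elimination and we have not estimated it, so Prop. 5.4 is a complexity bound and not a recommended implementation of (19).
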